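\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lai}{\texttt{LAI}}
\newcommand{\scale}{\texttt{SCaLE}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\cost}{\mathrm{Cost}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Guarantee for SCaLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \scale{} algorithm of Bhuyan, Mukherjee and Wierman tracks a martingale under switching costs while learning a quadratic hitting cost from noisy bandit feedback. Its dynamic regret is $\mathcal O(T^{2/3})$ when the curvature matrix $A$ is singular and $\mathcal O(T^{1/2})$ otherwise. We give a short proof of this theorem that replaces spectral perturbation analysis by a comparison of optimal costs. The key observation is that if $\hat A\succeq0$ is within $\epsilon$ of $A$, then $2\hat A-A$ is positive semi-definite up to an error of order $\epsilon^2$. The only outside input is the matrix recovery theorem that the original proof also uses.
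\end{abstract}

\section{Introduction}

A controller that does not know its cost function has to move in order to learn it, and switching costs make such movement expensive. Bhuyan, Mukherjee and Wierman \cite{scale} study this conflict for hitting costs $\frac12(x-v_t)^\top A(x-v_t)$, where $v_t$ is a martingale and $A\succeq0$ is unknown. Their algorithm \scale{} spends a few rounds forming an estimate $\hat A$, and then follows the policy that would be optimal for $\hat A$. Their main theorem bounds its dynamic regret by $\mathcal O(T^{2/3})$ for rank-deficient $A$ and by $\mathcal O(T^{1/2})$ for full-rank $A$.

Their proof, the only one we know of, diagonalizes $A$ and $\hat A$ separately. It expands the regret into products of gain matrices and follows the eigenvalue and eigenbasis errors through each product. This note answers the following question:
\begin{quote}
\emph{Can the regret of \scale{} be bounded without comparing the eigenvectors, or the gain matrices, of $A$ and $\hat A$?}
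\end{quote}

\noindent\textbf{Challenges.}
The difficulty is the kernel of $A$. In a flat direction the policy barely moves, so its mean squared distance from $v_t$ can grow linearly in $t$. Charging the error $\epsilon=\|\hat A-A\|$ against this distance gives a bound of order $\epsilon T^2$. Accuracy $\epsilon$ costs order $1/\epsilon$ in exploration, so this yields only linear regret. One has to improve $\epsilon T^2$ to $\epsilon^2T^2$.

\medskip
\noindent\textbf{Contributions.}

\noindent(a)~\emph{A short proof.} We prove the main theorem of \cite{scale} for the same algorithm, in both rank regimes (Theorem~\ref{thm:main}). The cost of a fixed policy is affine in the curvature matrix, so the regret can be bounded by optimal costs at $A$, $\hat A$ and $2\hat A-A$. This device is due to Elmachtoub and Grigas \cite{spo}. Here $2\hat A-A$ may be indefinite, but we show that a shift of order $\epsilon^2$ makes it positive semi-definite. The price of that shift is the term $\epsilon^2T^2$.

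\noindent(b)~\emph{A cleaner exploitation bound.} The resulting estimate (Theorem~\ref{thm:degen}) holds for every $\epsilon\geq0$ and measures the error in operator norm. It involves neither the dimension nor the largest eigenvalue of $A$.

\section{Model and Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M^2=x^\top Mx$. The player starts at $x_0=v_0=0\in\R^d$. In round $t\leq T$ it sees $v_t$, chooses $x_t$, and pays
\[
\tfrac12\|x_t-v_t\|_A^2+\tfrac12\|x_t-x_{t-1}\|^2 .
\]
The unknown matrix $A\succeq0$ has rank $r\geq1$, and its nonzero eigenvalues are at least $\sigma>0$.

\begin{definition}
The \textbf{stochastic environment} is a martingale $\{v_t\}$ whose increments $\delta_t=v_t-v_{t-1}$ have covariance at most $\Sigma$. We put $\tau=\tr\Sigma$ and use only that $\E\|\delta_t\|^2\leq\tau$.
\end{definition}

\begin{definition}
The \textbf{bandit feedback} in round $t$ is $y_t=\frac12\|x_t-v_t\|_A^2+\eta_t$. The noise may be random or adversarial, and satisfies $|\eta_t|\leq\bar\eta$ for a known $\bar\eta>0$.
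\end{definition}

The player's internal randomness $z$ is independent of $\{v_t\}$. The noise may depend on $z$ and on the history, but it does not anticipate the environment. That is, $\{v_t\}$ is a martingale for the filtration $\F_t$ generated by $z$, $v_1,\dots,v_t$ and $\eta_1,\dots,\eta_t$.

\begin{definition}
Let $\cost^*_{[1,T]}$ be the cost of the optimal online policy that knows $A$. The \textbf{dynamic regret} is
\[
\regret_T=\E[\cost_{[1,T]}\mid z]-\E[\cost^*_{[1,T]}].
\]
High-probability statements about it refer to the draw of $z$.
\end{definition}

For $M\succeq0$ and a horizon $n$, the policy $\lai(M)$ of \cite{lai} plays
\begin{equation}\label{eq:lai}
x_t=C_tx_{t-1}+(I-C_t)v_t,\qquad\text{where}\qquad C_{n+1}=I,\quad C_t^{-1}=2I+M-C_{t+1}.
\end{equation}
Backward induction gives $0\prec C_t\preceq I$. We write $P_t(M)=I-C_t$.

\section{Algorithm and Regret Guarantees}

Let $\theta=2/3$ if $r<d$, and $\theta=1/2$ if $r=d$. Set
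\[
m=c_1rd,\qquad \gamma^2=\sqrt{\bar\eta}\,\max\{T^\theta,1/\sigma\},
\]
where $c_1$ is a sufficiently large universal integer, and let $T>m$. The algorithm \scale{} \cite{scale} has three stages.
\begin{enumerate}
\item \textbf{Exploration.} Draw $z=(z_1,\dots,z_m)$ with independent $z_t\sim\mathcal N(0,I)$. Play $x_t=v_t+\gamma z_t$ for $t\leq m$.
\item \textbf{Estimation.} Let $\hat A$ minimize $\tr M$ subject to $M\succeq0$ and $\sum_{t\leq m}|y_t-\frac{\gamma^2}{2}z_t^\top Mz_t|\leq\bar\eta m$. Compute the matrices $\hat C_t$ of $\lai(\hat A)$ for horizon $T$, and the points $\tilde x_1,\dots,\tilde x_m$ that this policy would have played from $\tilde x_0=0$.
\item \textbf{Exploitation.} Play
\begin{equation}\label{eq:handover}
x_{m+1}=\hat C_{m+1}\tilde x_m+(I-\hat C_m)v_m,
\end{equation}
and then $x_t=\hat C_tx_{t-1}+(I-\hat C_t)v_t$ for $t\geq m+2$.
\end{enumerate}
Step \eqref{eq:handover} is as printed in \cite{scale}. It may be a misprint for $x_{m+1}=\tilde x_{m+1}$, and our proof covers both readings.

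\begin{theorem}[{\cite[Theorem 1]{scale}}]\label{thm:main}
There is a universal constant $C_0>0$ such that, with probability at least $1-e^{-C_0m}$,
\[
\regret_T^{\scale}\leq
\begin{cases}
\alpha_1(T-c_1rd)^{2/3}+\alpha_2, & r<d,\\
\beta_1(T-c_1d^2)^{1/2}+\beta_2, & r=d.
\end{cases}
\]
The coefficients are given in \eqref{eq:constants}. They do not depend on $T$, and they depend on the environment only through $\tr\Sigma$.
\end{theorem}

Remark~\ref{rem:constants} compares these coefficients with the ones displayed in \cite{scale}.

\section{Phase-wise Regret Analysis by Comparison of Optimal Costs}

\subsection{Proof Outline}

We first study exploitation on its own. An \emph{instance} consists of a horizon $n$, a deterministic starting point $x_0$, and a square-integrable martingale $v_1,\dots,v_n$. Put
\[
w_1=v_1-x_0,\qquad w_t=v_t-v_{t-1}\quad(t\geq2),\qquad S=\sum_{t=1}^n\E\|w_t\|^2 .
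\]
The vector $w_1$ need not be centered. For $M\succeq0$ and an adapted, square-integrable policy $x$, let
\[
J_M(x)=\frac12\sum_{t=1}^n\E\big[\|x_t-v_t\|_M^2+\|x_t-x_{t-1}\|^2\big],\qquad V(M)=\inf_xJ_M(x).
\]
Thus $J_M(x)$ is affine in $M$, and $V$ is nondecreasing in the order $\preceq$. We need two elementary facts. The first is essentially \cite[Theorem 3.1]{lai}, and we reprove it by completing a square. The second is a scalar induction.

\begin{proposition}\label{prop:lai}
For $M\succeq0$, the policy $\lai(M)$ attains $V(M)=\frac12\sum_t\E\|w_t\|^2_{P_t(M)}$. It satisfies $\E\|x_t-v_t\|^2\leq S$ for $1\leq t\leq n$.
\end{proposition}

\begin{proposition}\label{prop:holder}
If $M,N\succeq0$, $\epsilon\geq0$ and $N\preceq M+\epsilon I$, then $V(N)-V(M)\leq\frac12\sqrt\epsilon\,S$.
\end{proposition}

These give the cost of planning with the wrong matrix.

\begin{theorem}\label{thm:degen}
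Let $\hat A\succeq0$ satisfy $\|\hat A-A\|\leq\epsilon$, and let $\hat x=\lai(\hat A)$. For $A$ of any rank,
\[
J_A(\hat x)-V(A)\leq\Big(\sqrt\epsilon+\frac{2\epsilon^2n}{\sigma}\Big)S .
\]
\end{theorem}

\begin{theorem}\label{thm:full}
If in addition $r=d$ and $\epsilon\leq\sigma/2$, then $J_A(\hat x)-V(A)\leq2\epsilon S/\sigma$.
\end{theorem}

It remains to add the cost of exploration. With $K$ the universal constant of Appendix~\ref{app:recovery}, put
\[
b=2K\sqrt{\bar\eta},\qquad h=\tr(A+6I),\qquad k=m+1 .
\]

\begin{theorem}\label{thm:decomp}
Let $\epsilon=bT^{-\theta}$. Suppose $\phi\geq0$ is such that $J_A(\lai(M))-V(A)\leq\phi S$ for every instance with $n\leq T$ and every $M\succeq0$ with $\|M-A\|\leq\epsilon$. Then, with probability at least $1-e^{-C_0m}$,
\[
\regret_T^{\scale}\leq\underbrace{mh\gamma^2+3hk^2\tau}_{\text{exploration and handover}}+\underbrace{\phi\,(T+4k^2)\,\tau}_{\text{exploitation}} .
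\]
\end{theorem}

Theorem~\ref{thm:main} follows by substitution, since $\gamma^2=\mathcal O(T^\theta)$ and Theorems~\ref{thm:degen} and~\ref{thm:full} give $\phi=\mathcal O(T^{\theta-1})$. We prove Theorem~\ref{thm:degen} next. All the other proofs are in Appendix~\ref{app:proofs}.

\subsection{Main Analytical Step: Proof of Theorem~\ref{thm:degen}}

Reflect $A$ through $\hat A$ and shift slightly:
\[
B=2\hat A-A+\kappa I,\qquad \kappa=4\epsilon^2/\sigma .
\]
We claim that $B\succeq0$. Let $H=A-\hat A$, and split $\xi\in\R^d$ orthogonally as $\xi_0+\xi_1$, with $\xi_0$ in the kernel of $A$ and $\xi_1$ in its range. Since $\xi_0^\top H\xi_0=-\xi_0^\top\hat A\xi_0\leq0$,
\[
\xi^\top H\xi\leq\xi^\top H\xi-\xi_0^\top H\xi_0=\xi_1^\top H(\xi+\xi_0)\leq2\epsilon\|\xi_1\|\|\xi\| .
\]
As $B=A-2H+\kappa I$, the claim follows:
\[
\xi^\top B\xi\geq\sigma\|\xi_1\|^2-4\epsilon\|\xi_1\|\|\xi\|+\frac{4\epsilon^2}{\sigma}\|\xi\|^2
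=\frac{(\sigma\|\xi_1\|-2\epsilon\|\xi\|)^2}{\sigma}\geq0 .
\]

Now $A+B=2\hat A+\kappa I$, so Proposition~\ref{prop:lai} gives
\[
J_A(\hat x)+J_B(\hat x)=2J_{\hat A}(\hat x)+\frac\kappa2\sum_{t=1}^n\E\|\hat x_t-v_t\|^2\leq2V(\hat A)+\frac\kappa2nS .
\]
Since $J_B(\hat x)\geq V(B)$, we obtain
\begin{equation}\label{eq:reflect}
J_A(\hat x)-V(A)\leq\big[V(\hat A)-V(A)\big]+\big[V(\hat A)-V(B)\big]+\frac{2\epsilon^2n}{\sigma}S .
\end{equation}
Finally, $\hat A\preceq A+\epsilon I$ and $\hat A=B+H-\kappa I\preceq B+\epsilon I$. By Proposition~\ref{prop:holder}, each bracket is at most $\frac12\sqrt\epsilon\,S$. \qed

\section{Related Works}

\subsection{Online Algorithms with Switching Costs}

The policy \lai{} and its optimality come from \cite{lai}. The bandit model, the algorithm, the split into phases and the form $\sqrt\epsilon\,T+\epsilon^2T^2$ of the exploitation bound come from \cite{scale}. That paper also uses the sign of the error on the zero eigenvalues of $A$, and the case $a=0$ of our inequality \eqref{eq:scalar}. The estimator goes back to Chen, Chi and Goldsmith \cite{ccg} and to Cai and Zhang \cite{rop}.

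\paragraph{\textit{Key Distinction}}
The analysis in \cite{scale} rests on an exact regret identity, an eigenbasis estimate drawn from \cite{cz}, and a term-by-term expansion for each rank regime. None of these is used here. The only gain matrices we compare are those of $M$ and $M+\epsilon I$, which commute.

\subsection{Learning in Control}

Mania, Tu and Recht \cite{mtr} analyze certainty-equivalent linear quadratic control through perturbation bounds for Riccati equations. Vignola, Zeilinger and Lee \cite{vzl} allow a singular input penalty, with unknown dynamics and a known positive definite state cost.

\paragraph{\textit{Key Distinction}}
In our setting the state cost is both unknown and singular. The optimal tracking error need not stay bounded, so there is no stability margin to perturb around.

\subsection{Predict-then-Optimize}

In deriving their SPO+ loss, Elmachtoub and Grigas \cite[Section 3.2]{spo} consider minimizing a linear cost $c$ over a compact set, with optimal value $V(c)$. They bound the loss from optimizing a prediction $\hat c$ instead by $2V(\hat c)-V(2\hat c-c)-V(c)$. Inequality \eqref{eq:reflect} is a shifted form of their bound.

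\paragraph{\textit{Key Distinction}}
Our set of policies is unbounded, so the optimal cost at an indefinite matrix can be $-\infty$. We add the observation that a shift of order $\epsilon^2$ returns $2\hat A-A$ to the positive semi-definite cone, where Proposition~\ref{prop:holder} applies.

\section{Concluding Remarks}

The two terms in the rank-deficient bound have separate causes. The term $\sqrt\epsilon\,T$ is the modulus of continuity of the optimal cost. The term $\epsilon^2T^2$ pays for the distance from $2\hat A-A$ to the positive semi-definite cone. Both match the exploration cost $1/\epsilon$ at $\epsilon=T^{-2/3}$. This note concerns the upper bound only, and makes no claim about the separate lower bound stated in \cite{scale}.

\appendix

\section{Matrix Recovery Basics}\label{app:recovery}

Like \cite{scale}, we quote the following result. It is the Gaussian, exactly low-rank case of \cite[Theorem 1]{ccg}.

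\begin{quote}
There are universal constants $c,c',K_0,K>0$ with the following property. Let $m>c'rd$ and let $z_1,\dots,z_m$ be independent $\mathcal N(0,I_d)$ vectors. With probability at least $1-K_0e^{-cm}$, the following holds for all $A\succeq0$ of rank at most $r$, all $\nu\geq0$, and all $Y\in\R^m$ with $\sum_t|Y_t-z_t^\top Az_t|\leq\nu$. Every minimizer $\hat A$ of $\tr M$ over $\{M\succeq0:\sum_t|Y_t-z_t^\top Mz_t|\leq\nu\}$ satisfies $\|\hat A-A\|_F\leq K\nu/m$.
\end{quote}

Take $Y_t=2y_t/\gamma^2$ and $\nu=2\bar\eta m/\gamma^2$. On this event, which depends only on $z$, the estimate of \scale{} satisfies
\begin{equation}\label{eq:recovery}
\|\hat A-A\|\leq2K\bar\eta/\gamma^2\leq bT^{-\theta}\qquad\text{for every admissible noise sequence.}
\end{equation}

\section{Remaining Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:lai}}

Write $P_t=P_t(M)$. For any policy, put $e_t=x_t-v_t$ and $u_t=x_{t-1}-v_t$ for $t\geq1$, and set $e_0=0$. Then $u_t=e_{t-1}-w_t$. By the martingale property, for every deterministic $N\succeq0$,
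\begin{equation}\label{eq:orth}
\E\|u_t\|_N^2=\E\|e_{t-1}\|_N^2+\E\|w_t\|_N^2 .
\end{equation}
Since $C_t^{-1}=I+M+P_{t+1}$, completing the square gives
\[
\|e_t\|_M^2+\|e_t-u_t\|^2=\|u_t\|_{P_t}^2-\|e_t\|_{P_{t+1}}^2+\|e_t-C_tu_t\|^2_{C_t^{-1}} .
\]
Take expectations, use \eqref{eq:orth}, and sum over $t$. As $e_0=0$ and $P_{n+1}=0$, the sum telescopes to
\[
2J_M(x)=\sum_t\E\|w_t\|^2_{P_t}+\sum_t\E\|e_t-C_tu_t\|^2_{C_t^{-1}} .
\]
The policy $\lai(M)$ has $e_t=C_tu_t$, so it is optimal and has the stated cost. It also has $\|e_t\|\leq\|u_t\|$, so \eqref{eq:orth} with $N=I$ gives $\E\|e_t\|^2\leq\sum_{s\leq t}\E\|w_s\|^2\leq S$. \qed

\subsection{Proof of Proposition~\ref{prop:holder}}

Let $g(s)=s/(1+s)$, which is increasing and subadditive on $[0,\infty)$. By \eqref{eq:lai}, $P_t(M)=p_t(M)$ for the scalar functions $p_{n+1}=0$ and $p_t(a)=g(a+p_{t+1}(a))$. We claim that
\begin{equation}\label{eq:scalar}
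p_t(a+\epsilon)\leq p_t(a)+\sqrt\epsilon\qquad\text{for all }a\geq0 .
\end{equation}
This is clear for $t=n+1$. If it holds for $t+1$, then
\[
p_t(a+\epsilon)\leq g\big(a+p_{t+1}(a)\big)+g(\epsilon+\sqrt\epsilon)
=p_t(a)+\sqrt\epsilon\,\frac{1+\sqrt\epsilon}{1+\sqrt\epsilon+\epsilon}\leq p_t(a)+\sqrt\epsilon .
\]
Applying \eqref{eq:scalar} to the eigenvalues of $M$ gives $P_t(M+\epsilon I)\preceq P_t(M)+\sqrt\epsilon\,I$. By monotonicity and Proposition~\ref{prop:lai}, $V(N)\leq V(M+\epsilon I)\leq V(M)+\frac12\sqrt\epsilon\,S$. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

Let $\rho=\epsilon/\sigma\leq\frac12$. Then $(1-\rho)A\preceq\hat A\preceq(1+\rho)A$, so $(1-\rho)J_A\leq J_{\hat A}\leq(1+\rho)J_A$ for every policy. Hence $(1-\rho)J_A(\hat x)\leq V(\hat A)\leq(1+\rho)V(A)$, which gives $J_A(\hat x)-V(A)\leq4\rho V(A)$. The policy $x_t=v_t$ shows that $V(A)\leq S/2$. \qed

\subsection{Proof of Theorem~\ref{thm:decomp}}

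\emph{The good event.} The variable $\|z_t\|^2_{A+6I}/h$ is a convex combination of squared standard Gaussians. By Jensen's inequality, $\E\exp(\|z_t\|^2_{A+6I}/(4h))\leq\sqrt2$. By Markov's inequality,
\begin{equation}\label{eq:probes}
\sum_{t\leq m}\|z_t\|^2_{A+6I}\leq2mh
\end{equation}
fails with probability at most $(2/e)^{m/2}$. So \eqref{eq:recovery} and \eqref{eq:probes} both hold except with probability $K_0e^{-cm}+(2/e)^{m/2}$. Since $m\geq c_1$ is large, this is at most $e^{-C_0m}$ for a universal $C_0>0$. Fix a good $z$. All expectations below are conditional on $z$, which does not change the law of $\{v_t\}$.

\emph{The first $k$ rounds.} Let $e_t=x_t-v_t$, so that $e_0=0$ and $e_t=\gamma z_t$ for $1\leq t\leq m$. Since $\tilde x_t-v_t=\hat C_t(\tilde x_{t-1}-v_{t-1}-\delta_t)$, we have $\|\tilde x_t-v_t\|\leq\sum_{s\leq t}\|\delta_s\|$ on every sample path. Step \eqref{eq:handover} gives
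\[
e_k=\hat C_k(\tilde x_m-v_m)+(\hat C_k-\hat C_m)v_m-\delta_k,
\]
and both matrices here have norm at most $1$. Under the other reading, $e_k=\tilde x_k-v_k$. In either case $\|e_k\|\leq2\sum_{s\leq k}\|\delta_s\|$, so $\E\|e_k\|^2\leq4k^2\tau$. Using $\|x_t-x_{t-1}\|^2\leq3(\|e_t\|^2+\|e_{t-1}\|^2+\|\delta_t\|^2)$ and \eqref{eq:probes},
\begin{equation}\label{eq:head}
\E[\cost_{[1,k]}]\leq\frac12\sum_{t=1}^k\E\big[\|e_t\|^2_{A+6I}+3\|\delta_t\|^2\big]\leq mh\gamma^2+2hk^2\tau+\tfrac32k\tau .
\end{equation}

\emph{The remaining rounds, if any.} Condition on $\F_k$, which fixes $\hat A$ and $x_k$. Rounds $k+1,\dots,T$ then form an instance with $w_1=\delta_{k+1}-e_k$. The recursion \eqref{eq:lai} runs backward from the last round, so \scale{} plays exactly $\lai(\hat A)$ on this instance. Its conditional cost is therefore at most $V(A)+\phi S$. Keeping the original time indices, Proposition~\ref{prop:lai} and $P_t(A)\preceq I$ give
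\[
V(A)\leq\tfrac12\|e_k\|^2+\tfrac12\sum_{t>k}\E\big[\|\delta_t\|^2_{P_t(A)}\mid\F_k\big],
\qquad
S=\|e_k\|^2+\sum_{t>k}\E\big[\|\delta_t\|^2\mid\F_k\big].
\]
The same proposition gives $\E[\cost^*_{[1,T]}]=\frac12\sum_{t=1}^T\E\|\delta_t\|^2_{P_t(A)}$. Averaging over $\F_k$,
\[
\E[\cost_{[k+1,T]}]-\E[\cost^*_{[1,T]}]\leq2k^2\tau+\phi\,(T+4k^2)\,\tau .
\]
Add \eqref{eq:head} and use $h\geq6$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\epsilon=bT^{-\theta}$ and $L=\sqrt b+2b^2/\sigma$. We choose $\phi$ in Theorem~\ref{thm:decomp}.

If $r<d$, Theorem~\ref{thm:degen} allows $\phi=LT^{-1/3}$. Then $\phi\leq L$ and $\phi T=LT^{2/3}$.

If $r=d$, Theorem~\ref{thm:degen} allows $\phi=L$, and we use this when $T<4b^2/\sigma^2$. For larger $T$ we have $\epsilon\leq\sigma/2$, and Theorem~\ref{thm:full} allows $\phi=\min\{L,2\epsilon/\sigma\}$. In both ranges, $\phi\leq L$ and $\phi T\leq2b\sqrt T/\sigma+4b^2L/\sigma^2$.

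Now use $\gamma^2\leq\sqrt{\bar\eta}\,(T^\theta+1/\sigma)$ and $T^\theta\leq(T-m)^\theta+m^\theta$. Writing $D=mh\sqrt{\bar\eta}/\sigma+(3h+4L)k^2\tau$, we obtain the theorem with
\begin{equation}\label{eq:constants}
\begin{aligned}
\alpha_1&=mh\sqrt{\bar\eta}+L\tau, &\qquad \alpha_2&=\alpha_1m^{2/3}+D,\\
\beta_1&=mh\sqrt{\bar\eta}+2b\tau/\sigma, & \beta_2&=\beta_1m^{1/2}+D+4b^2L\tau/\sigma^2 .
\end{aligned}
\end{equation}
\qed

\begin{remark}\label{rem:constants}
Our coefficients depend on $\bar\eta$, $\sigma$, $\tr\Sigma$, $r$, $d$ and $\tr A$, all of which also appear in the expressions of \cite[Appendix C.4]{scale}. The formulas differ in two main ways.

First, our additive constants contain a term of order $hm^2\tau$ where theirs have $m\tau$. It comes from the pathwise bound on $e_k$, which covers step \eqref{eq:handover} as printed and noise that depends on the minimizers.

Second, their expressions are affine in $\sqrt{\bar\eta}$ and ours are not. No bound of that affine form can hold for all $\bar\eta$ and $T$. To see this, fix $A$, and take independent $\delta_t\sim\mathcal N(0,I)$, $\eta_t=0$ and $\bar\eta=T^2$. Then $\gamma^2=o(\bar\eta)$, so $M=0$ is feasible and $\hat A=0$ with probability tending to one. In that case $x_t=0$ for all $t>m$ and the regret is $\Omega(T^2)$, whereas $\sqrt{\bar\eta}\,T^\theta\leq T^{5/3}$.
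\end{remark}

\end{document}
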